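# Sharp Bounds on the Testing Rate Surface of PAC Group Testing with I.I.D. Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless non-adaptive group testing in the probably approximately correct (PAC) model, where the tests are drawn independently from a distribution of the learner's choice. There are $k=n^{\theta+o(1)}$ defectives among $n$ items, with $0<\theta<1$. With confidence $1-\delta$, the output must have at most $g$ false positives and $d$ false negatives. We assume $g,d=o(k)$, $\delta\to0$ and $\log(1/\delta)\le k^{1-\Omega(1)}$.

We give an explicit sufficient number of tests and prove it optimal, to within a factor $1+o(1)$, over all test distributions and all decoders. The lower bound leaves out one corner, where $\log(1/\delta)$ has order $(g+1)\log^2 n$ while $g$ is polynomially large and exceeds $k\sqrt{k/n}$. The formula changes form at $\log(1/\delta)\asymp(g+1)\log^2n$, and beyond this transition a combination of column matching and definite defectives is optimal. For $g=0$, we also show that definite defectives is essentially the best decoder beyond the transition on every matrix with $O(k\log n)$ rows, random or not.

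## I. Introduction

In group testing, an unknown set $K$ of $k$ defective items is to be found among $n$ items. A test is a subset of the items, and its outcome is positive exactly when it meets $K$. In non-adaptive testing, all $m$ tests are fixed before any outcome is seen. They form the rows of a binary test matrix. See [2] for a survey.

Two simple decoders are widely used.

1. Column matching (CoMa) outputs every item that lies in no negative test [3]. It makes only false positive errors.
2. Definite defectives (DD) outputs an item if it is the only member of the CoMa output in some test [4]. It makes only false negative errors.

Bharadwaja and Murthy [1] treat group testing as PAC learning of a disjunction, with the special feature that the learner chooses the distribution of the examples. They bound the number of tests that suffice for these decoders as a function of the error tolerance and the confidence, and call the result the *testing rate surface*. This paper asks for the lowest such surface that any distribution and any decoder can attain.

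### A. Prior Work

For exact recovery with vanishing error probability, Scarlett and Cevher [5] and Aldridge [6] found the optimal number of Bernoulli tests. Designs with dependent rows can do better [7], and Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [8] found the optimum over all designs. These results do not track the confidence. Bay, Price and Scarlett [9] single out the dependence on a prescribed decay of the error probability as perhaps the main remaining challenge.

### B. Approximate Defective Set Identification

If a small constant fraction of errors of each kind is allowed, about $k\log_2(n/k)$ tests suffice [5]. This number is the *counting bound*.

McMorrow and Scarlett [10] attain the counting bound with Bernoulli tests, no false positives, and $k(k/n)^{\gamma}$ false negatives, for any $\gamma<1/2$. They also find the optimal rate when only false positives are allowed, for a range of tolerances. Both results require only that the failure probability vanish. Tan, Tan and Scarlett [11] suggest that no decoder should improve on DD when false positives must never occur.

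The bounds in [1] are explicit in $\delta$. They are sufficiency bounds for particular decoders and distributions.

### C. Motivation and Contributions

The results above leave the optimal trade-off between the two tolerances and the confidence undetermined. Under the scaling assumptions (1) below, we prove the following.

1. An explicit number $M(b^*)$ of Bernoulli tests is asymptotically sufficient (Theorem 1). In part of the range the decoder just chooses between CoMa and DD. Elsewhere it uses exhaustive search.
2. No i.i.d. design and no decoder can use asymptotically fewer tests (Theorem 2), outside the corner described in the abstract. The items within a test may be correlated in any way.
3. The surface has a transition at $\log(1/\delta)\asymp(g+1)\log^2n$. For example, let $g=0$, $d=k^{1-o(1)}$ and $\theta>1/3$. Then i.i.d. tests attain the counting bound if and only if $\log(1/\delta)\le(\frac14+o(1))\log^2(n/k)$. After a short crossover, the optimum grows as $ek\sqrt{\log(1/\delta)}$ until it reaches the DD value $ek\log(n/k)$ (Corollary 2).
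4. For $g=0$ and $\log(1/\delta)\gg\log^2n$, DD essentially matches every decoder on every matrix with $O(k\log n)$ rows (Theorem 3).

## II. The PAC Model and Its Testing Rate Surface

### A. Model and Notation

The set $K$ is a uniform $k$-subset of $[n]$. The $m$ tests are drawn independently from a distribution $\mathcal D$ on subsets of $[n]$. A decoder knows $k$, the tests and their outcomes, and returns a set $\hat K$. It *fails* if $|\hat K\setminus K|>g$ or $|K\setminus\hat K|>d$. These tolerances play the roles of $g_\epsilon$ and $d_\epsilon$ in [1].

Let $m^*$ be the least $m$ for which some $\mathcal D$ and some decoder fail with probability at most $\delta$. Except in Theorem 3, we assume that as $n\to\infty$,

$$k=n^{\theta+o(1)}\ \ (0<\theta<1),\qquad g,d=o(k),\qquad \delta\to0,\qquad \log(1/\delta)\le k^{1-\Omega(1)}.\tag{1}$$

Logarithms are natural, $h$ is the binary entropy in nats, and $x^+=\max\{x,0\}$. Put

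$$c=\log\frac1\delta,\quad L=\log\frac nk,\quad G=g+1,\quad D=d+1,\quad\lambda=\log\frac kG .$$

For a set $V$ of items, a test is *private* to $y\in V$ if it meets $V$ in exactly $\{y\}$. The *hidden* set $H(V)$ consists of the items outside $V$ that lie in no test avoiding $V$. Thus CoMa outputs $P=K\cup H(K)$. DD outputs the defectives that have a private test avoiding $H(K)$.

### B. The Surface

Let $I(a,b)=b-a+a\log(a/b)$ for $0\le a\le b$, and $I(a,b)=0$ for $a>b$. Define

$$E_0(b)=D\Big(b-\log\frac kD\Big)^++G\Big(b-\log\frac nG\Big)^+.$$

For $b<L$, let $r=1$ if $b\le\lambda$, and $r=\lceil(L-b)/\lambda\rceil$ otherwise. Define

$$J(a,b)=\frac{Ga}{r}\big(b+(r-1)\lambda\big)+\Big(D-\frac{Ga}{r}\Big)^+\Big(I(a,b)-\log\frac kD\Big)^+.\tag{2}$$

Set $E(b)=\min_{0\le a\le b}J(a,b)$ for $b<L$, and $E(b)=E_0(b)$ for $b\ge L$. Finally, let

$$b^*=\inf\{b\ge L/2:\ E(b)\ge c\},\qquad M(b)=k\,\min_{\nu>0}\,\max\Big\{\frac{L}{h(e^{-\nu})},\ \frac{b}{\nu e^{-\nu}}\Big\}.\tag{3}$$

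The minimum is attained at some $\nu\in[\log2,1]$. The value $M(L/2)$ is the counting bound, and $M(b)=ekb$ once $b\ge L/(e\,h(1/e))\approx0.559L$.

For $b<L$, the definitions give

$$J(0,b)=E_0(b),\quad J(b,b)\le Gb^2,\quad J(a,b)\ge\max\big\{E_0(I(a,b)),\ Ga\min\{b,\lambda\}\big\}.\tag{4}$$

Informally, $b$ is the mean number of private tests of a defective, and $e^{-E(b)}$ is the failure probability. The term $E_0$ is the cost of having $D$ defectives without private tests together with $G$ hidden non-defectives.

When $b<L$, positive tests contain many hidden items, and a second kind of failure appears. An item that seems to explain $a$ tests may be innocent, because otherwise invisible defectives explain those tests, $r$ at a time. The first term of (2) is the cost of framing $G$ items in this way. The second is the cost of filling the rest of the false negative tolerance with equally weak items, so that the decoder cannot abstain.

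All proofs are in Sec. V.

## III. PAC Analysis: The Sufficient Number of Tests

### A. Bernoulli Test Design and Decoders

Fix a small $\eta>0$. Choose $b_0\in[b^*,b^*+1]$ with $E(b_0)\ge c$, taking $b_0<L$ if $b^*<L$. Let $\nu$ attain the minimum in $M(b_0)$. Use $m=\lceil(1+2\eta)M(b_0)\rceil$ tests, each containing each item independently with probability $p=1-e^{-\nu/k}$. Put $b=(1+\eta)b_0$.

A defective then has at least $(1+2\eta-o(1))b_0$ private tests on average. By the Chernoff bound, except with probability $e^{-\Omega(k)}$, the number $m_-$ of negative tests satisfies

$$(1-p)^{m_-}\le e^{-b}.\tag{5}$$

**Decoder A** (for $b_0\ge L$). Output $P$ if $|P|\le k+g$. Otherwise run DD.

**Decoder B** (for $b_0<L$). Fix $\xi>0$ so small that $I(2\xi L,b)\ge(1+\eta/2)b_0$, and let $\tau=\lceil\eta\xi L/100\rceil$. Let $T_y(S)$ be the set of tests that contain $y$ and no other item of $S$.

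1. Find any $k$-set $S_0$ consistent with the outcomes.
2. Iterate $S_{i+1}=\{y\in P:|T_y(S_i)|\ge2\tau\}$ for $\lceil\log_2n\rceil$ rounds, and call the result $S$. In the regime $c=o(GL^2)$, output $S$ and stop.
3. If $b_0>\lambda$, let $r=\lceil(L-b_0)/\lambda\rceil$ and write $T_Y=\bigcup_{y\in Y}T_y(S)$. Call a $G$-subset $Y$ of $S$ *cheap* if fewer than $(|T_Y|-2G\tau)/r$ items of $P\setminus S$ together meet every test of $T_Y$. Discard a maximal family of disjoint cheap sets.
4. Output the $k-d+g$ remaining items of $S$ with the largest *scores* $|T_y(S)|$, or all of them if fewer remain. Scores are not recomputed after step 3.

Step 2 follows the clean-up idea of [8]. Let $W(x)$ be the set of defectives with at most $x$ private tests, and put $W=W(3\tau)$. For a set $X$, let $\Gamma(X)$ consist of the items outside $X$ that lie in at least $\tau$ tests meeting $X$.

**Lemma 1.** For integers $u,v\ge0$ and $0<x\le x'$,

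$$\mathbb P\big(|W(x)|\ge u,\ |W(x')|\ge u+v\big)\le\binom ku\binom kv e^{-uI(x,b)-vI(x',b)}.$$

**Lemma 2.** For every sufficiently small fixed $\kappa>0$, except with probability $e^{-\Omega(k^{1-\kappa}L)}$, every consistent $k$-set misses fewer than $k^{1-\kappa}$ defectives.

**Lemma 3.** Let $b_0<L$, and let $t$ be an integer with $1\le t\le k^{1-\Omega(1)}$. Except with probability $e^{-\Omega(tL^2)}$:

(a) for every $j\ge t$, any $j$ items meet at most $jL^3$ tests;

(b) $|W|\le\bar w:=\lceil e^2ke^{-b_0}+tL^2\rceil$;

(c) $F=S\setminus K$ and $R=K\setminus(S\cup W)$ each have at most $2(t-1)$ elements, and $|\Gamma(F)|<t$.

### B. The Sufficiency Bound

**Theorem 1.** Under (1), $m^*\le(1+o(1))M(b^*)$. The bound is attained by Bernoulli tests, for every fixed $k$-set $K$. If $b^*\ge L$, it is attained by Decoder A.

## IV. PAC Analysis: The Necessary Number of Tests

### A. Arbitrary Test Distributions

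Let $\mathcal D$ be arbitrary, and let $z$ be the probability that a random test avoids a uniform $k$-set. For $y\in V$, let $\beta_y(V)$ be the expected number of tests private to $y$. Given a number $b$, call $y$ *light* if $\beta_y(V)\le b$.

**Lemma 4.** (a) If some decoder fails with probability $o(1)$, then $m\,h(z)\ge(1-o(1))kL$.

(b) If $V$ is a uniform set of size $(1-o(1))k$ and $y$ is uniform in $V$, then $\mathbb E\beta_y(V)\le\frac mk\big(z\log\frac1z+o(1)\big)$.

Under a general $\mathcal D$, hidden items may occur in large, rare clusters, so their expected number is not enough for a converse. The next two lemmas deal with this by a change of measure, in the spirit of the planting argument of [13]. They concern the *Poisson model*, in which the number of tests is Poisson with mean $m$. In this model, tests of disjoint types form independent Poisson processes.

Put $k_0=k-\lceil k/L\rceil$.

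**Lemma 5.** Let $V$ be a uniform $k_0$-set and $y$ uniform in $V$. Let $i\ge0$ and $s>0$. The probability that $y$ is light and has $i$ private tests sharing fewer than $s$ items of $H(V)\cup\{y\}$ is at most $e^bm^is/(n-k)$. For $i=0$, the last condition means $|H(V)|+1<s$.

**Lemma 6.** Let $1\le j=o(k)$. Suppose $\mathbb E\beta_y(V)\le(1-\eta)b$ when $V$ is uniform of size $k_0-j+1$. Then for at least one of the sizes $k_0$ and $k_0-j$, a uniform set $V$ of that size satisfies

$$\mathbb P(|H(V)|\ge j)\ge\frac\eta2\min\Big\{1,\Big(\frac{ne^{-b}}{3j}\Big)^j\Big\}.$$

**Theorem 2.** Assume (1) and at least one of the following:

(i) $G=n^{o(1)}$;

(ii) $G\le k\sqrt{k/n}$;

(iii) $c/(GL^2)$ tends to $0$ or to $\infty$.

Then $m^*=(1+o(1))M(b^*)$.

### B. Order-Wise Analysis

**Corollary 1.** Assume (1), and let $b_\circ$ solve $E_0(b_\circ)=c$.

(a) If $c=o(GL^2)$, then $m^*\sim M(\max\{L/2,b_\circ\})$.

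(b) If $c/(GL^2)\to\infty$, then $m^*\sim ek\max\{L,b_\circ\}$, and Decoder A is asymptotically optimal.

Three special cases connect this to earlier work.

- For $g=d=0$ and $c=o(L)$, we have $b_\circ\sim\log k$. So the Bernoulli threshold of [5], [6] is optimal among all i.i.d. designs. The order-wise DD estimate in [1] lies below this threshold when $\theta>1/2$, and cannot hold there.
- For $g=0$, $D\asymp k(k/n)^\gamma$ and $c=o(L)$, we have $b_\circ=(\gamma+o(1))L$. So the exponent $1/2$ in [10] is the best possible for i.i.d. designs.
- For $d=0$, $g\to\infty$ and $\delta\le k/n$, we get $m^*\sim ek\big(\log(n/G)+c/G\big)$. Here the CoMa bound of [1, Theorem 1] with $p=1/k$ is asymptotically optimal.

**Corollary 2.** Assume (1), $d=k^{1-o(1)}$ and $G\le k\sqrt{k/n}$. Then

$$m^*\sim M\Big(\max\big\{L/2,\ \min\{L,\sqrt{c/G}\,\}\big\}\Big).$$

In terms of $x=c/(GL^2)$, this reads as follows.

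| Range of $x$ | Asymptotic value of $m^*$ |
|---|---|
| $x\le1/4$ | $k\log_2(n/k)$ |
| $1/4\le x\le0.313$ | $M(\sqrt x\,L)$ |
| $0.313\le x\le1$ | $ek\sqrt{\log(1/\delta)/(g+1)}$ |
| $x\ge1$ | $ek\log(n/k)$ |

### C. Arbitrary Test Matrices

The last result is non-asymptotic and does not need independent tests.

**Theorem 3.** Fix any $m\times n$ test matrix and $1\le j<k<n$. Suppose some decoder, with tolerances $g=0$ and $d$, fails with probability at most $\delta$ on a uniform $k$-set. Then, on a uniform set of $k-j$ defectives, DD misses more than $d+1+m/(j+1)$ of them with probability at most $n^{j+2}\delta$.

If $m=O(k\log n)$ and $\log^2n\ll c\le k$, take $j=\lfloor\sqrt c\rfloor$. Then DD handles $(1-o(1))k$ defectives on the same matrix, with $d+o(k)$ false negatives and failure probability at most $\delta^{1-o(1)}$.

## V. Proofs of Theorems and Lemmas

We pass to subsequences freely, so that each ratio considered either tends to zero or is bounded away from zero. Implied constants may depend on $\eta$ and on the constants in (1).

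**Proof of Lemma 1.** The event provides disjoint sets of $u$ and $v$ defectives whose total numbers of private tests satisfy $X\le ux$ and $X'\le vx'$. Each test counts toward at most one of these totals. Hence, for $\sigma,\sigma'\in(0,1]$,

$$\mathbb E\,\sigma^X\sigma'^{X'}\le e^{-ub(1-\sigma)-vb(1-\sigma')}.$$

Apply Markov's inequality with $\sigma=\min\{1,x/b\}$ and $\sigma'=\min\{1,x'/b\}$, and sum over the two sets. ∎

**Proof of Lemma 2.** We use a Gallager-type bound, as in [12]. Fix the $u=\alpha k$ defectives that are missed, and put $q=e^{-\nu\alpha}$.

Given the columns of $K$, a fixed set of $u$ non-defectives can replace them with some probability $Q$. This is a product over the tests avoiding the other $k-u$ defectives, with a factor $q$ for each negative test and $1-q$ for each positive one. For $0<\rho\le1$, some replacement therefore exists with probability at most

$$\binom nu^\rho\mathbb EQ^\rho=\binom nu^\rho\big(1-\rho\phi_\rho(\alpha)\big)^m,\qquad\phi_\rho(\alpha)=e^{-\nu(1-\alpha)}\,\frac{1-q^{1+\rho}-(1-q)^{1+\rho}}{\rho}.$$

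As $\rho\downarrow0$, $\phi_\rho$ increases to $\phi_0(\alpha)=e^{-\nu(1-\alpha)}h(q)$. The derivative $\phi_0'(\alpha)=\nu e^{-\nu}q^{-1}\log\frac1{1-q}$ is decreasing in $\alpha$, so $\phi_0(\alpha)\ge\alpha h(e^{-\nu})$.

Also, $\phi_\rho(\alpha)/\alpha$ extends continuously to $\alpha=0$, with value $\nu e^{-\nu}(1+\rho)/\rho$. By monotonicity and compactness, one fixed $\rho$ gives $\phi_\rho(\alpha)\ge\frac{1+\eta}{1+2\eta}\alpha h(e^{-\nu})$ for all $\alpha\in[0,1]$ and $\nu\in[\log2,1]$.

Summing over the missed sets of size $u$ gives at most

$$\binom ku\binom nu^\rho e^{-\rho(1+\eta)uL}\le\exp\big(u[2\log(ek/u)-\rho\eta L]\big).$$

For small $\kappa$, this is $e^{-\Omega(uL)}$ whenever $u\ge k^{1-\kappa}$. Sum over $u$. ∎

**Proof of Lemma 3.** Here $m=O(kL)$. The number of ones in $j$ given columns is binomial with mean $O(jL)$, and exceeds $jL^3$ with probability at most $2^{-jL^3}$. A union bound gives (a). Part (b) follows from Lemma 1, because $I(3\tau,b)\ge b_0$.

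For (c), take $\kappa$ as in Lemma 2, small enough that $tL^2\le k^{1-\kappa}$. We claim that, except with probability $e^{-\Omega(tL^2)}$,

$$|\Gamma(X)|\le\max\{|X|/2,\ t-1\}\quad\text{whenever }|X|\le k^{1-\kappa}.\tag{6}$$

A violation gives $f=\max\{t,\lfloor|X|/2\rfloor+1\}$ items in $\Gamma(X)$, with $|X|\le2f$. Condition on the columns of $X$. By (a), we may assume they meet at most $2fL^3$ tests. The other items lie in $\Gamma(X)$ independently, each with probability at most $(2fL^3p)^\tau=e^{-\Omega(L^2)}$. For each $f\ge t$ there are at most $n^{3f+1}$ choices of the two sets, which proves (6).

The set $W$ depends only on the columns of $K$. Conditioning on them, the same calculation and (b) give $|\Gamma(W)\setminus K|\le t-1$, with the same exceptional probability.

Let $F_i=S_i\setminus K$ and $R_i=K\setminus(S_i\cup W)$. An item of $R_{i+1}$ has more than $\tau$ private tests meeting $F_i$. If $y\in F_{i+1}$, every test in $T_y(S_i)$ is positive and so meets $W\cup R_i$. Therefore

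$$R_{i+1}\subseteq\Gamma(F_i),\qquad F_{i+1}\subseteq(\Gamma(W)\setminus K)\cup\Gamma(R_i).$$

By Lemma 2, (6) and induction, $|F_i|$ and $|R_i|$ stay at most $k^{1-\kappa}$ and are at most $2(t-1)+2^{-i}k$. This bounds $|F|$ and $|R|$, and then (6) bounds $|\Gamma(F)|$. ∎

**Proof of Theorem 1.** Since $\eta$ is arbitrary, it suffices to show that the decoder fails with probability $o(\delta)$.

*Case 1: $b_0\ge L$.* Reveal the columns of $K$, then the other entries of the negative tests, and then the rest.

Given the first stage and (5), $|H(K)|$ is binomial with mean at most $ne^{-b}=o(k)$. So it is at least $G$ with probability at most $(ene^{-b}/G)^G$. For any fixed $\sigma>0$, it exceeds $\sigma k$ with probability $e^{-\Omega(k)}$.

If $|H(K)|\le\sigma k$, the private tests meet $H(K)$ independently at the third stage, each with probability at most $\sigma$. Thus DD misses $D$ given defectives, with $X$ private tests in total, with probability at most $\sigma^X$. For small $\sigma$, $\mathbb E\sigma^X\le e^{-Db}$.

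Decoder A fails only if $|H(K)|\ge G$ and DD misses $D$ defectives. This has probability at most

$$\min\Big\{1,\Big(\frac{ene^{-b}}G\Big)^G\Big\}\min\Big\{1,\Big(\frac{eke^{-b}}D\Big)^D\Big\}+e^{-\Omega(k)}=e^{-E_0(b-1)}+e^{-\Omega(k)}=o(\delta).$$

In the remaining cases $b_0<L$. By (4), $c\le D(b_0-\log(k/D))\le DL$. Lemma 1 and the choice of $\xi$ then give

$$\mathbb P\big(|W(2\xi L)|\ge(1-o(1))D\big)\le e^{-c-\Omega(DL)}.\tag{7}$$

*Case 2: $b_0<L$ and $c=o(GL^2)$.* Take $t=\lceil\omega c/L^2\rceil$, where $\omega\to\infty$ so slowly that $\omega\le L$ and $t-1=o(\min\{G,D\})$. The exceptional probability in Lemma 3 is $o(\delta)$.

Outside that event, $S$ has fewer than $G$ false positives and at most $|W|+2(t-1)$ false negatives. Now apply (7).

*Case 3: $b_0<L$ and $c=\Omega(GL^2)$.* By (1) and (4), we have $c\le GL^2$, $G\le k^{1-\Omega(1)}$ and $D=\Omega(GL)$. Hence $\lambda=\Omega(L)$, and the value of $r$ at $b_0$ is bounded. Take $t=G\lceil\sqrt L\rceil=o(D)$. Events of probability $e^{-\Omega(tL^2)}=o(\delta)$ may be ignored, so we assume (5) and the conclusions of Lemma 3.

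*Step 3 discards fewer than $t$ items.* Suppose $b_0>\lambda$, and fix a set $Y$ of $t$ items. For $x\in P\setminus Y$, let $N_x$ be the number of tests that contain $x$ and meet $Y$, provided this number exceeds $r$. In all other cases let $N_x=0$. For a small constant $\zeta>0$, put $\gamma=tL^3pn^\zeta=(G/k)n^{\zeta+o(1)}$.

Given the columns of $Y$, the $N_x$ for defective $x$ are independent, and

$$\mathbb En^{\zeta N_x}\le1+2\gamma^2\le1+G/k.$$

Given the columns of $Y\cup K$, the $N_x$ for non-defective $x$ are independent. Since $r\lambda\ge L-b_0$ and $b-b_0=\Omega(L)$,

$$\mathbb En^{\zeta N_x}\le1+2e^{-b}\gamma^{r+1}\le1+G/n.$$

Each of the two sums of the $N_x$ thus exceeds $t\tau$ with probability at most $e^Gn^{-\zeta t\tau}$. After a union bound over $Y$, we may assume $\sum_xN_x\le2t\tau$ for every $Y$.

For a cheap set $Y'$, more than $2G\tau$ tests of $T_{Y'}$ contain an item of $P\setminus S$ that lies in more than $r$ of those tests. The sets $T_y(S)$, $y\in S$, are disjoint. So the union of $\lceil\sqrt L\rceil$ disjoint cheap sets would have $\sum_xN_x>2t\tau$, which proves the claim.

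*Failure forces many weak defectives.* If the decoder fails, then either fewer than $k-d+g$ items remain, or the output has full size and contains $G$ false positives. Put $a=0$ in the first case. In the second, let $a$ be the least score in the output. Either way, at least $D-g$ defectives are missed.

A missed defective lies in $W\cup R\cup\Gamma(F)$, was discarded, or has at most $a+\tau$ private tests. Hence

$$|W(a+3\tau)|\ge D-5t.\tag{8}$$

By (7), failures with $a\le\xi L$ have total probability $o(\delta)$.

*Failures with a large score.* Fix an integer $a>\xi L$, and put $a_0=\min\{b_0,(a+3\tau)/(1+\eta/2)\}$. Then $a_0=\Omega(L)$ and $a_0\le a-3\tau$.

There are $G$ false positives, each lying in at least $a$ tests that meet $W\cup R$. Condition on the columns of $K$, and sum over the choices of these items and of $R$. The conditional probability is at most

$$n^{G+2t}(2\bar wL^3p)^{Ga}\le\exp\big(-Ga_0\min\{b_0,\lambda\}-\Omega(GL^2)\big).\tag{9}$$

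If $b_0>\lambda$, these $G$ items do not form a cheap set. Since $K\setminus S$ meets all the tests counted in their scores,

$$|W|\ge G(a-2\tau)/r-2t\ge u:=\lceil Ga_0/r\rceil.$$

If $b_0\le\lambda$, put $u=0$. We claim that $|W|\ge u$ and (8) hold together with probability at most

$$\exp\Big(-u(b_0-\lambda)-\Big(D-\frac{Ga_0}r\Big)^+\Big(I(a_0,b_0)-\log\frac kD\Big)^++o(GL^2)\Big).\tag{10}$$

We use Lemma 1, noting that $\binom ku\le e^{u\lambda}$ and $I(3\tau,b)\ge b_0$. If $I(a_0,b_0)\le\log(k/D)$, take $v=0$.

Otherwise take $v=(D-5t-u)^+$. Now $a_0<b_0$. The function $I$ is homogeneous of degree one, and $\partial_bI(a,b)=1-a/b$, so

$$I(a+3\tau,b)=I\big((1+\eta/2)a_0,(1+\eta)b_0\big)\ge I(a_0,b_0)+\Omega(L).$$

Moreover, $\log\binom kv\le v\log(ek/D)+D-v$, where $D-v=O(GL)$. Since $tL=o(GL^2)$, (10) follows.

The product of (9) and (10) is at most $\exp(-J(a_0,b_0)-\Omega(GL^2))\le\delta e^{-\Omega(L^2)}$. Summing over $a\le m$ finishes the proof. ∎

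**Proof of Lemma 4.** (a) Given a successful output, there are at most $\sum_{i\le g+d}\binom ni=e^{o(kL)}$ candidates for $K$. Given the tests, the outcomes have entropy at most $m\,h(z)$. Apply Fano's inequality.

(b) A test of size $xn/k$ avoids $V$ with probability $e^{-x}+o(1)$, and meets it exactly once with probability $xe^{-x}+o(1)$. This holds uniformly in $x$, by Poisson approximation for bounded $x$ and Chebyshev's inequality for large $x$. Average over $\mathcal D$ and use the concavity of $z\log(1/z)$. ∎

**Proof of Lemma 5.** Condition on $U=V\setminus\{y\}$, so that $y$ is uniform outside $U$. Let $\mu$ be the measure $m\mathcal D$ restricted to tests avoiding $U$. Take an auxiliary Poisson process of intensity $\mu$, and let $Z$ be the set of items outside $U$ that lie in none of its tests.

For a given $y$, the event $y\in Z$ has probability $e^{-\beta_y(V)}$. Conditioned on it, $Z$ has the law of $H(V)\cup\{y\}$. The private tests of $y$ are independent of $H(V)$. By the Mecke formula [14], the expected number of offending ordered $i$-tuples is

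$$e^{\beta_y(V)}\sum_{A_1,\dots,A_i}\mu(A_1)\cdots\mu(A_i)\ \mathbb P\big(y\in Z\cap A_1\cap\dots\cap A_i,\ \ |Z\cap A_1\cap\dots\cap A_i|<s\big).$$

Sum this over the light $y$. For each tuple and each value of $Z$, fewer than $s$ items $y$ contribute. The sum is therefore at most $e^bm^is$. Divide by $n-|U|$. ∎

**Proof of Lemma 6.** Split a uniform $k_0$-set at random as $V=U\cup T$, with $|T|=j$. Let $\beta$ be the expected number of tests that meet $T$ and avoid $U$. Since $\beta\le\sum_{y\in T}\beta_y(U\cup\{y\})$, Markov's inequality gives $\mathbb P(\beta\le jb)\ge\eta$.

If $\mathbb P(|H(V)|\ge j)\ge\eta/2$, we are done. Otherwise $\mathbb P(\beta\le jb,\ |H(V)|<j)\ge\eta/2$.

Given $U$ and $T$, the event that no test meets $T$ and avoids $U$ has probability $e^{-\beta}$. It is independent of $H(V)$, and it implies $H(U)=H(V)\cup T$. Hence

$$\frac\eta2e^{-jb}\le\mathbb P\big(T\subseteq H(U),\ j\le|H(U)|<2j\big)\le\Big(\frac{3j}n\Big)^j\,\mathbb P(|H(U)|\ge j).$$

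The last step holds because $T$ is uniform given $U$ and the tests. ∎

**Proof of Theorem 2.** We use two elementary bounds. If $X$ is binomial or hypergeometric with mean $\mu$, then

$$\mathbb P(X\ge\mu/2)\ge\tfrac12\ \text{ if }\mu\ge8,\qquad\mathbb P(X\ge i)\ge\big(\tfrac18\min\{1,\mu/i\}\big)^i.\tag{11}$$

The first is Chebyshev's inequality. The second requires $i$ to be at most the number of draws and, in the hypergeometric case, at most half the number of marked items. It follows by splitting the draws into $i$ groups and asking for a success in each.

*Setup.* Suppose that $m\le(1-4\eta)M(b^*)$ tests suffice, for a fixed $\eta>0$. Take $e^{-\nu}=z$ in (3). By Lemma 4(a), the second term must attain the maximum, so $mz\log(1/z)\le(1-4\eta)kb^*$.

Taking $\nu=\log2$ instead gives $M(b^*)\le2kb^*/\log2$. So $m=O(kb^*)$ and, by Lemma 4(a) again, $(1-4\eta)b^*\ge(1-o(1))L/2$. Put

$$b_1=(1-\eta)b^*,\qquad b=(1-2\eta)b^*.$$

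Then $L/2\le b_1<b^*$, and hence $E(b_1)<c$.

Pass to the Poisson model with mean $m(1+L^{-1/2})$. It supplies at least $m$ tests except with probability $e^{-\Omega(k)}$. So some deterministic decoder fails in it with probability at most $2\delta$. We write $m$ for the new mean.

By Lemma 4(b), $\mathbb E\beta_y(V)\le(1-\eta)b$ for uniform sets of size $(1-o(1))k$. In particular, $y$ is light with probability at least $\eta$.

We generate $K$ as $V\cup K_1$. Here $V$ is a uniform set, of size $k_0$ unless stated otherwise, and $K_1$ is a uniform set of $k_1=k-|V|$ further items. Fix $V$, the tests, and a set $T\subseteq H(V)$. Then:

> (∗) Given $K_1\setminus T$, the outcomes and hence $\hat K$ are determined, while $K_1\cap T$ is a uniform subset of $T$ of known size $u$.

If $b_1<L$, let $a$ minimize $J(a,b_1)$.

*Case 1: $b_1\ge L$, or $b_1<L$ and $a=o(L)$.* By (4), there is $\Delta=\Omega(L)$ with $E_0(b+\Delta)\le c$. By (1), this forces $D\le k^{1-\Omega(1)}$. Put $x=b-\log(k/D)$ and $x'=b-\log(n/G)$.

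*Case 1a: $ne^{-b}\ge8L(D+G)$.* Let $j=\lfloor ne^{-b}/L\rfloor$. By Lemma 5 with $i=0$, with probability at least $\eta/2$ we can choose $T\subseteq H(V)$ of size $j$.

Suppose $D\le u\le j/4$. If $\hat K$ contains more than half of $T$, it has at least $G$ false positives. Otherwise, by (∗), it misses $D$ defectives with conditional probability at least $4^{-D}$, and at least $1/2$ if $u\ge2D$.

The mean of $u$ is at least $jk_1/n\ge De^{-x}/(2L^2)$. By (11), $\mathbb P(u\ge D)\ge(k_1/n)^D$. In comparison,

$$\mathbb P(u>j/4)\le2^j(2k_1/n)^{j/4}\le(32k_1/n)^{2D}$$

is negligible.

If $x\le-\Delta/2$, the mean of $u$ is much larger than $D$, so the decoder fails with probability $\Omega(1)$. Otherwise (11) shows that it fails with probability at least

$$e^{-D(x^++O(\log L))}\ge e^{-D(x+\Delta)+\Omega(DL)}\ge\delta e^{\Omega(L)}.$$

Both conclusions contradict the bound $2\delta$.

*Case 1b: $ne^{-b}<8L(D+G)$.* Let $j=D+G$, and take the size of $V$ from Lemma 6. With probability at least $\exp(-j[b-\log(n/j)+O(\log L)])$, we can choose $T\subseteq H(V)$ of size $j$.

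Any output contains $G$ items of $T$ or omits $D$ of them. So when $u=D$, at least one value of $K_1\cap T$ causes failure. By (∗), the conditional failure probability is at least

$$\mathbb P(u=D)\Big/\binom jD\ge\Big(\frac k{2nL}\Big)^D2^{-G}.$$

Since $j\log j\le D\log D+G\log G+j$, the failure probability is at least $\exp(-Dx-Gx'-O(j\log L))$. But $Dx+Gx'\le E_0(b+\Delta)-j\Delta\le c-j\Delta$. This is again a contradiction.

*Case 2: $b_1<L$ and $a=\Omega(L)$.* Now $m=O(kL)$. From $c>Ga\min\{b_1,\lambda\}$ and (1), we get $G\le k^{1-\Omega(1)}$. Hence $\lambda=\Omega(L)$, $c=\Omega(GL^2)$, and the value of $r$ at $b_1$ is bounded.

Under (iii), $c/(GL^2)\to\infty$, and we replace $(a,r)$ by $(b_1,1)$. The expression (2) becomes $Gb_1^2$, which is still below $c$. Under (ii), $\lambda\ge L/2$, so $r=1$. Under (i), $\lambda=\log k-o(L)$.

So in every case, (2) evaluated at $a$, $b_1$ and $r$ is below $c$, and

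$$(r-1)\log k=(r-1)\lambda+o(L),\qquad(r-1)\lambda<L-b_1.$$

Put $j=G\lceil a/r\rceil$, $I_1=I(a,b_1)$ and $s=ne^{-b}m^{-r}/L=n^{\Omega(1)}$.

*Fragile items.* Call $y\in V$ *coverable* if any $r$ or fewer of its private tests share at least $s/2$ items of $H(V)$. Call it *fragile* if it is coverable and has at most $a$ private tests.

Reveal $V$ and the tests avoiding it. By Lemma 5 and Markov's inequality, with probability $\Omega(1)$ both of the following hold:

- $N:=|H(V)|\ge ne^{-b}/(2L)$;
- at least $\eta k/2$ light items are coverable with conditional probability at least $1/2$.

Call these items *candidates*. Both conditions for fragility are decreasing events in the process of private tests of $y$. By the Harris inequality [14], each candidate is fragile with probability at least $q/2$, where $q=\mathbb P(\mathrm{Poisson}(b)\le a)$. These events are independent for different candidates.

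For each test containing at least two items of $V$, join two of those items by an edge. Given $V$, this graph is independent of the private tests and of the tests avoiding $V$. It has at most $2m$ edges with probability $1-o(1)$. In that case, by Turán's theorem, any $\Omega(k)$ vertices contain an independent set of size $\Omega(k/L)$.

Let $\mathcal A$ be the event that $N\ge ne^{-b}/(2L)$ and that, after deleting any $(D-j)^+$ items, an independent set of $G$ fragile items remains. We claim that

$$-\log\mathbb P(\mathcal A)\le(D-j)^+\big(I_1-\log(k/D)\big)^++O(GL).\tag{12}$$

If $I_1=o(L)$, then $a=b_1-o(L)$ and $q\to1$. So $\Omega(k)$ items are fragile with probability $\Omega(1)$. As $D=o(k)$ and $G=o(k/L)$, (12) follows.

If $I_1=\Omega(L)$, then Stirling's formula and $I(a,b)\le(b/b_1)I_1$ give $q\ge e^{-I_1+\Omega(L)}$. Also $D\le k/L^2$, since otherwise the second term of (2) would exceed $c$.

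Fix an independent set of $\Omega(k/L)$ candidates before revealing their private tests. The number of fragile items in it dominates a binomial variable of mean at least $ke^{-I_1+\Omega(L)}$. Let $v=(D-j)^++G$. By (11), there are at least $v$ of them with probability at least $\frac12\exp(-v(I_1-\log(k/v))^+)$. Either $v=G$ or $v\le D$, so (12) follows.

*Framing $G$ items.* Fix $V$ and tests in $\mathcal A$, and note that $N\gg k$. Apply (∗) with $T=H(V)$, and suppose $u\ge j$. There are three possibilities.

1. The output contains more than $N/4$ items of $H(V)$. Then it fails.
2. It contains at most $N/4$ of them and omits more than $(D-j)^+$ items of $V$. With conditional probability at least $2^{-j}$, it also omits $j$ items of $K_1$ and fails.
3. It contains an independent set $Y$ of $G$ fragile items.

In the third case, split the private tests of each $y\in Y$ into groups of at most $r$, with at most $j$ groups in all. The tests in each group share a set $B_i\subseteq H(V)$ of at least $s/2$ items. If $K_1$ meets every $B_i$, then $K\setminus Y$ has the same outcomes as $K$. Indeed, the private tests of $Y$ meet $K_1$, and every other test meeting $Y$ meets $V\setminus Y$ because $Y$ is independent.

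Let $u'=\max\{u,\lceil2N\log(2j)/s\rceil\}\le N$. A uniform $u'$-subset of $H(V)$ meets every $B_i$ with probability at least $1/2$, and then some $j$ of its elements already do so. A uniform $u$-subset of it keeps these elements with probability $\binom uj/\binom{u'}j\ge(u/(eu'))^j$.

Call $K$ *unsafe* if it has at least $G$ hidden items and the output contains $G$ defectives whose joint removal leaves the outcomes unchanged. In all three cases, the decoder fails or $K$ is unsafe with conditional probability at least $\frac12(u/(eu'))^j$.

The mean $\mu$ of $u$ is at least $Nk/(nL)$, and $js\le N$. If $\mu\ge2j$, then $u\ge\mu/2$ with probability at least $1/2$. If $\mu<2j$, then (11) gives $u\ge j$ with probability at least $(\mu/(16j))^j$. Either way,

$$\mathbb P(\text{fail or unsafe}\mid\mathcal A)\ge\Big(\Omega\Big(\frac{ks}{nL^2}\Big)\Big)^j=\exp\big(-j[b+(r-1)\lambda+o(L)]\big).$$

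Combine this with (12), and use $b_1-b=\Omega(L)$ and the fact that (2) is below $c$. We obtain

$$\mathbb P(\text{fail or unsafe})\ge\delta e^{\Omega(GL^2)}.$$

On the other hand, fix the tests and take an unsafe $K$. Replacing its $G$ removable defectives by $G$ hidden items gives a $k$-set with the same outcomes, on which the decoder fails. Each failing set arises from at most $n^{2G}$ unsafe sets. So the same probability is at most $2\delta(1+n^{2G})$, a contradiction.

This proves the lower bound. Theorem 1 supplies the upper bound. ∎

**Proof of Corollary 1.** By (4), $E\le E_0$, so $b^*\ge\max\{L/2,b_\circ\}$.

For (a), let $b=(1+\eta)\max\{L/2,b_\circ\}$. If $b\ge L$, then $E(b)=E_0(b)\ge c$. Otherwise choose a constant $\xi>0$ with $I(\xi L,b)\ge b_\circ$. For $a\le\xi L$, (4) gives $J(a,b)\ge E_0(b_\circ)=c$. For larger $a$, it gives $J(a,b)\ge\xi GL\min\{b,\lambda\}$. This exceeds $c$, by hypothesis if $\lambda=\Omega(L)$, and by (1) if $G=k^{1-o(1)}$. Thus $b^*\le b$, and $\eta$ is arbitrary.

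For (b), $E(b)\le Gb^2<c$ for every $b<L$, so $b^*=\max\{L,b_\circ\}$. In both parts, Theorem 2 applies under (iii). ∎

**Proof of Corollary 2.** For $L/2\le b<L$ we have $r=1$, so $J(a,b)\ge Gab$ and $J(b,b)=Gb^2$. If $a\le(1-\xi)b$ for a fixed $\xi>0$, the second term of (2) is $k^{1-o(1)}$, which exceeds $c$. Likewise $E(L)>c$.

Hence $b^*\sim\max\{L/2,\min\{L,\sqrt{c/G}\}\}$, and Theorem 2 applies under (ii). ∎

**Proof of Theorem 3.** We may assume the decoder is deterministic. Let $V$ be a $(k-j)$-set on which DD misses more than $d+1+m/(j+1)$ items. At most $m/(j+1)$ items have more than $j$ private tests. So there is a set $Y$ of $d+2$ missed items with at most $j$ private tests each. All these tests meet $H(V)$.

We show that the decoder fails on some $k$-set $K$ with $|V\setminus K|\le1$.

Suppose $|H(V)|\ge j+1$. Adding $j$ hidden items to $V$ does not change the outcomes. If the decoder succeeds on the resulting set, it outputs some $y\in Y$. Take $j+1$ hidden items that meet all the private tests of $y$, and add them to $V\setminus\{y\}$. This $k$-set has the same outcomes, and $y$ is now a false positive.

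Suppose instead that $|H(V)|\le j$. Extend $V\cup H(V)$ to a $(k+1)$-set $Z$. The sets $Z\setminus\{y\}$, $y\in Y$, all have the same outcomes. If the common output contains some $y\in Y$, it fails on $Z\setminus\{y\}$. Otherwise it misses $d+1$ defectives of each of them.

Each $K$ is associated with at most $n\binom k{j+1}$ sets $V$. The fraction of bad sets $V$ is therefore at most

$$\delta\,n\binom k{j+1}\binom nk\Big/\binom n{k-j}\le\delta\,nk\binom{n-k+j}j\le n^{j+2}\delta.\qquad∎$$

## VI. Discussion and Conclusion

Within the range of Theorem 2, the optimal number of i.i.d. tests is set by two requirements. The outcomes must carry $k\log(n/k)$ nats, and a defective must have $b^*$ private tests on average. Bernoulli tests meet both at the least cost, so choosing a more elaborate distribution gives no first-order gain.

The tolerances and the confidence enter only through $b^*$. The scale $\log^2n$ arises because framing one item requires order $\log n$ tests to be explained in another way, each at a polynomial cost in probability.

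Three questions remain open.

1. We have not proved the matching lower bound when $c\asymp GL^2$ and $G$ is both polynomially large and above $k\sqrt{k/n}$. There, one hidden item may explain tests of several framed items, which Lemma 5 does not capture.
2. Decoder B is not efficient. Spatial coupling [8] is a natural candidate for replacing its first step.
3. Designs with dependent rows can have smaller constants [7], [8]. For $g=0$, Theorem 3 ties their high-confidence performance to that of DD, but we have not determined their optimal surface.
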